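# HAZARD RATE ESTIMATION WITH MULTIPLICATIVE NOISE AND A FINITE FOLLOW-UP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime $X$ is multiplied by an independent noise $U$ with known law, and the study stops at time $\tau$, so that only $\min(XU,\tau)$ is recorded. When $U$ is uniform, stopping does not affect the rate at which the hazard can be estimated before $\tau$. We show that this is exceptional. Assuming only a logarithmic moment and identifiability without censoring, we find the exact interval on which the law of $X$ is identified. For ordinary smooth noise, the uncensored minimax rate is attained inside this interval, and no consistent estimator exists beyond it. The interval can be empty. For a large family of supersmooth noises, the hazard is identified even after $\tau$, and we compute the minimax risk with its exact constant. Under log-normal noise, $n$ observations with any fixed follow-up are worth $n^{0.6948\ldots}$ complete ones. Under Gamma noise, the rate $(\log n)^{-\beta}$ becomes $(\log n)^{-\beta/2}$.

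**Keywords.** Hazard rate. Identifiability. Minimax constant. Multiplicative noise. Right-censoring. Spectral factorisation.

**AMS Subject Classification 2020.** 62G05; 62N01; 62C20.

## 1. Introduction

We want to recover the hazard rate $h=f_X/\bar F_X$ of a positive random variable $X$ with density $f_X$ and survival function $\bar F_X$. The data are
$$Z_i=\min(Y_i,\tau),\qquad Y_i=X_iU_i,\qquad i=1,\dots,n.\tag{1}$$
The $X_i$ are copies of $X$, the $U_i$ are copies of a positive variable $U$ with known law, and all are independent. The constant $\tau$ is the end of the follow-up, and $\tau=\infty$ corresponds to a complete sample.

For $U$ uniform on $[0,1]$ and $\tau=\infty$, this is the multiplicative censoring model of Vardi (1989). In that model, Chagny, Comte and Roche (2016) estimate a $\beta$-Hölder hazard on $[0,\mathbf a]$ with squared risk of order $n^{-2\beta/(2\beta+3)}$. Their procedure uses the observations in $[0,\mathbf a]$, the number of the other ones, and a kernel estimate of $f_Y(\mathbf a)$. It thus needs a follow-up only slightly longer than $\mathbf a$. The reason is that the inversion formula is local:
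$$h(y)=-\frac{yf_Y'(y)}{\bar F_Y(y)+yf_Y(y)}.$$

The theory has since been extended to general noise by means of the Mellin transform. Belomestny and Goldenshluger (2020) and Brenner Miguel et al. (2021) treat the density, Brenner Miguel and Phandoidaen (2022) the survival function, and Johannes and Siebel (2026) linear functionals under unknown noise. As in additive deconvolution (Zhang, 1990; Fan, 1991), the rates are set by the decay of the modulus of the noise transform. Exact constants for additive supersmooth noise are given by Butucea and Tsybakov (2008). All these results use a complete sample.

Less is known when noise and right-censoring are combined. In Comte et al. (2018), the noise is added after the censoring, so that the noisy variable is still observed on its whole range. Klaassen and Mnatsakanov (2020) study censored Poisson mixtures. Laplace deconvolution (Abramovich et al., 2013) works on a finite interval, but its kernel only moves mass forward in time. In (1), lifetimes much longer than $\tau$ may contribute to the data before $\tau$. To our knowledge, neither a general identifiability criterion nor the minimax risk is known for this model.

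We prove three results.

1. The law of $X$ is identified exactly on an interval $(0,\rho\tau)$, and we give a formula for $\rho\in[0,\infty]$ in terms of the noise. For $U\sim\mathrm{Beta}(k_1,k_2)$, we get $\rho=1$ if $k_2$ is an integer and $\rho=0$ otherwise.
2. For ordinary smooth noise, $h(x)$ can be estimated at the uncensored minimax rate if $x<\rho\tau$, and not at all if $x>\rho\tau$.
3. For supersmooth noise, we find the exact asymptotic minimax risk at every $x>0$. It depends on the phase of the Mellin transform as well as on its modulus. Censoring can change the constant or the rate, however large the fixed time $\tau$ is.

The analytic tools come from prediction theory. The logarithmic integral plays the same role as in the Szegő–Krein theorem, and the link between locality and reciprocals of polynomials goes back to Levinson and McKean (1964); see also Dym and McKean (1976). Our supersmooth estimator adapts the causal whitening filter of Wiener (1949). The sharp upper bound uses a modulus of continuity, as in Donoho and Liu (1991).

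Section 2 defines the estimators. Identifiability is settled in Section 3, and the minimax risk is computed in Section 4. Section 5 gives examples, and Section 6 contains the proofs.

## 2. Estimation procedure

### 2.1. Notations

Fix the point $x>0$ at which $h$ is estimated, and set
$$T=\log(X/x),\qquad W=\log(Y/x),\qquad\theta=\log(\tau/x).$$
Let $f$ and $F$ be the density and distribution function of $T$, and let $\mu$ be the law of $\log U$. Then $W$ has density $f\star\mu$, and it is observed when $W<\theta$.

We write $\nu^*(\omega)=\int e^{i\omega t}\nu(dt)$ for the Fourier transform, $K_b=b^{-1}K(\cdot/b)$, and $g^\sharp(u)=\int_u^\infty g$. The Hilbert transform is $\mathcal Hg(\omega)=\pi^{-1}\,\mathrm{p.v.}\int g(s)(\omega-s)^{-1}ds$. We also set
$$\varphi(\omega)=\mu^*(\omega)=\mathbb E[U^{i\omega}],\qquad\Lambda=-\log|\varphi|.$$

For $\beta>0$, let $\ell$ be the largest integer strictly below $\beta$, and put
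$$[g]_{\beta,I}=\sup_{y\ne y'\in I}\frac{|g^{(\ell)}(y)-g^{(\ell)}(y')|}{|y-y'|^{\beta-\ell}},\qquad[g]_\beta=[g]_{\beta,\mathbb R}.$$
Fix $L>0$, $M>1$ and a compact interval $I\subset(0,\infty)$ with $x$ in its interior. Let $\mathcal P$ be the set of laws of $X$ such that
$$[h]_{\beta,I}\le L,\qquad\sup_{y>0}yf_X(y)\le M,\qquad\bar F_X(\max I)\ge1/M.$$
As in Belomestny and Goldenshluger (2020), smoothness is only required near $x$. The minimax risk in model (1) is
$$R_n(\tau)=\inf_{\widehat h}\sup_{\mathcal P}\ \mathbb E\big[(\widehat h-h(x))^2\big]^{1/2}.$$

### 2.2. Assumptions on the noise

The first assumption is in force throughout.

**($H_1$):** $\mathbb E|\log U|<\infty$, and $\varphi$ vanishes on no interval.

Its second part is the usual necessary and sufficient condition for identifiability when $\tau=\infty$. For the rates we use one of the next two assumptions.

**($H_2$):** There are $\gamma\ge0$ and $C>0$ such that $|\varphi(\omega)|\ge C^{-1}(1+|\omega|)^{-\gamma}$ and $|\varphi(\omega)|+|\varphi'(\omega)|\le C(1+|\omega|)^{-\gamma}$.

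**($H_3$):** The function $\varphi$ is $C^\infty$ and has no real zero. There are $p\ge0$, $c,\eta>0$ and $d,m\in\mathbb R$ such that, for $\omega\ge1$,
$$\frac{\varphi'}{\varphi}(\omega)=\varrho(\omega)+\begin{cases}(-c+id)\,\omega^p&\text{if }p>0,\\-c+i(d\log\omega+m)&\text{if }p=0,\end{cases}$$
with $|\varrho^{(k)}(\omega)|\le C_k\omega^{p-\eta-k}$ for all $k\ge0$. If $p=0$, we also require that $1/\varphi$ be entire and that, for some $\kappa>0$ and every $D\ge1$,
$$|1/\varphi(\omega+iy)|\le C_D(1+|\omega|)^{\kappa D}/|\varphi(\omega)|,\qquad\omega\in\mathbb R,\ 0\le y\le D.\tag{2}$$

Under ($H_3$) we define two frequencies. The first is
$$\Omega_n=\Big(\frac{(p+1)\log n}{2c}\Big)^{1/(p+1)},\quad\text{so that}\quad\Lambda(s\Omega_n)\sim\frac{s^{p+1}}2\log n\quad(s>0).\tag{3}$$
For $z>1$, let $J_p(z)=\mathrm{p.v.}\int_0^zu^{p+1}(u^2-1)^{-1}du$. This function increases from $-\infty$ to $+\infty$, so the equation $(2c/\pi)J_p(z)=d$ has a unique root $z_*>1$. For $\tau<\infty$, the second frequency is
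$$\omega_n=\begin{cases}\Omega_n/z_*&\text{if }p>0,\\\Omega_n&\text{if }p=0,\ d<0,\\\Omega_n\big(1+(e^mx/\tau)^{\pi/c}\big)^{-1/2}&\text{if }p=0,\ d=0,\\\big(e^{-m}(\tau/x)\,\Omega_n^{2c/\pi}\big)^{1/(d+2c/\pi)}&\text{if }p=0,\ d>0.\end{cases}\tag{4}$$

### 2.3. Definition of the estimators

Given two functions $k,\tilde k$ that vanish on $[\theta,\infty)$, the following quantities can be computed from the data:
$$\widehat f=\frac1n\sum_{i=1}^nk(W_i),\qquad\widehat F=\frac1n\sum_{i=1}^n\tilde k(W_i),\qquad\widehat h=\frac{\widehat f}{x\max(1-\widehat F,1/M)}.\tag{5}$$

*Ordinary smooth noise.* Let $K$ be an even $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell+1$. We take the usual deconvolution kernel
$$k=k_b,\qquad\tilde k=k_b^\sharp,\qquad\text{where }k_b^*(\omega)=K^*(b\omega)/\varphi(-\omega),\tag{6}$$
with $b=n^{-1/(2\beta+2\gamma+1)}$. Theorem 4.1 gives a condition under which these functions vanish on $[\theta,\infty)$.

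*Supersmooth noise.* Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/5$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-1-\delta,1+\delta]$. For $\Omega>0$, set
$$\Lambda_\Omega(\omega)=\int_0^\omega\Lambda'(s)\chi(s/\Omega)\,ds,\qquad\Lambda^0=\Lambda_\Omega-\Lambda_\Omega(\infty),\qquad\Psi=\exp(-\Lambda_\Omega-i\mathcal H\Lambda^0).$$
Write $\varphi=e^{-\Lambda+i\alpha}$ with $\alpha$ smooth and odd. Then
$$\varphi/\Psi=e^{\Lambda_\Omega-\Lambda}e^{i\Theta},\qquad\Theta=\alpha+\mathcal H\Lambda^0,\qquad\Lambda_\Omega=\Lambda\text{ on }[-\Omega,\Omega].\tag{7}$$
By Lemma 6.3 below, $1/\Psi=\Pi^*$ for a finite signed measure $\Pi$ on $[0,\infty)$. Hence, on $(-\infty,\theta)$, the convolution of the empirical measure with $\Pi$ involves only uncensored observations.

Choose $\Omega=(1-2\delta)\Omega_n$ and $b=1/\omega_n$. Let $K^*$ be real, even and smooth, supported in $[-1+\varepsilon,1-\varepsilon]$, and equal to $1$ near $0$. We call such a kernel $K$ *admissible*. Define $g$ by $g^*(\omega)=K^*(b\omega)e^{i\Theta(\omega)}$, and let
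$$k_t(u)=\int g(u+v-t)\mathbf 1_{\{u+v<\theta\}}\Pi(dv),\qquad\tilde k_t(u)=\int g^\sharp(u+v-t)\mathbf 1_{\{u+v<\theta\}}\Pi(dv).\tag{8}$$
These functions vanish on $[\theta,\infty)$. We use them in (5) with $t=0$.

A second estimator gives the exact constant. Let $\widehat F_Y$ be the empirical distribution function of the $Y_i$, which is known on $(0,\tau)$. Consider the laws in $\mathcal P$ for which $\sup_{y<\tau}|F_Y(y)-\widehat F_Y(y)|<n^{-1/2}\log n$. We define $\check h$ as the midpoint of the range of $h(x)$ over these laws, and as $0$ if there are none.

## 3. Identifiability

Let $H^\infty$ be the space of bounded holomorphic functions on the upper half-plane, identified with their boundary values. Such a function is *outer* if the logarithm of its modulus is the Poisson integral of its boundary values. The *Smirnov class* $N^+$ consists of the quotients $g_1/g_2$ with $g_1,g_2\in H^\infty$ and $g_2$ outer. We define
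$$\mathcal I=\int_{\mathbb R}\frac{\Lambda(\omega)}{1+\omega^2}d\omega,\qquad\rho=\begin{cases}\infty&\text{if }\mathcal I=\infty,\\\sup\{e^a:\ a\in\mathbb R,\ e^{-ia\omega}/\varphi(\omega)\in N^+\}&\text{if }\mathcal I<\infty,\end{cases}$$
with $\sup\emptyset=0$. An interval is *identified* if any two laws of $X$ that give the same law of $Z$ coincide on it.

**Theorem 3.1.** *Assume ($H_1$) and $\tau<\infty$.*

1. *The interval $(0,y)$ is identified if and only if $y\le\rho\tau$.*
2. *We have $\rho=\infty$ if and only if $\mathcal I=\infty$.*
3. *If $x>\rho\tau$, there are two laws in $\mathcal P$ with the same law of $Z$ and different values of $h(x)$. In particular, $\inf_nR_n(\tau)>0$.*

When $\rho=0$, no finite follow-up identifies the hazard at any point. The next result concerns the case where $Y$ is a random fraction of $X$, and it singles out Vardi's model.

**Corollary 3.1.** *Assume ($H_1$) and ($H_2$). Suppose that $U$ is not constant, that $\operatorname{ess\,sup}U=1$, and that $\mathbb E[U^s]\neq0$ for $\operatorname{Re}s>0$. Then $(0,\tau)$ is identified if and only if $s\mapsto1/\mathbb E[U^s]$ is a polynomial. If $\gamma<2$, this holds if and only if some positive power of $U$ is uniform on $[0,1]$.*

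## 4. Minimax risk

**Theorem 4.1.** *Assume ($H_1$), ($H_2$), $\tau<\infty$ and $x<\rho\tau$. Then*
$$R_n(\tau)\asymp R_n(\infty)\asymp n^{-\beta/(2\beta+2\gamma+1)}.$$
*For large $n$, the functions (6) vanish on $[\theta,\infty)$, and the estimator (5) attains this rate.*

The uniform law has $\gamma=1$, which gives the exponent of Chagny et al. (2016). By Theorems 3.1 and 4.1, there is no intermediate rate for ordinary smooth noise, except possibly at the single point $x=\rho\tau$.

For supersmooth noise we need the constant
$$A_\beta=\sup\{q(0):\ q\text{ real and bounded},\ [q]_\beta\le1,\ q^*=0\text{ on }(-1,1)\},$$
where $q^*$ is a distribution. This constant is positive. It is finite because $q=q-K\star q$ for admissible $K$. For integer $\beta$ it is Favard's constant (Hörmander, 1954); for instance $A_1=\pi/2$ and $A_2=\pi^2/8$.

**Theorem 4.2.** *Assume ($H_3$). For every $\beta>0$, $x>0$ and $\tau<\infty$,*
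$$R_n(\tau)\sim A_\beta L\Big(\frac x{\omega_n}\Big)^\beta,\qquad\text{whereas}\qquad R_n(\infty)\sim A_\beta L\Big(\frac x{\Omega_n}\Big)^\beta.$$
*The estimator $\check h$ attains the exact constant. The estimator given by (5) and (8) depends on neither $\beta$ nor $L$, and it attains the rate $\omega_n^{-\beta}$ for all their values.*

Formula (4) has a simple interpretation. After convolution with $\mu$ and $\Pi$, an oscillation of frequency $\omega<\Omega$ located at $t=0$ keeps its amplitude and moves to $\Theta'(\omega)$. It is recoverable if it lands before $\theta$. If it lands after $\theta$, a negligible correction makes it undetectable. The frequency $\omega_n$ separates these two cases.

*Random censoring.* Suppose that $\tau$ is replaced in (1) by an independent censoring time $C\le\tau$ with $\mathbb P(C=\tau)>0$. Theorem 3.1 is unchanged, since the data still determine exactly the law of $Y$ on $(0,\tau)$. The lower bounds persist, because such data can be simulated from (1).

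Theorem 4.2 remains true without knowledge of the law of $C$, with the Kaplan–Meier estimator in place of $\widehat F_Y$. Indeed, its upper bounds only need a sub-Gaussian tail for $\sqrt n\sup_{y<\tau}|\widehat F_Y-F_Y|$, which is given by Bitouzé et al. (1999). When the law of $C$ is known, Theorem 4.1 extends by giving each uncensored observation at $y$ the weight $1/\mathbb P(C\ge y)$.

## 5. Examples

### 5.1. Beta noise

If $U\sim\mathrm{Beta}(k_1,k_2)$, then $1/\varphi(z)$ is proportional to $\Gamma(k_1+k_2+iz)/\Gamma(k_1+iz)$, and ($H_2$) holds with $\gamma=k_2$. By fact (F3) below, $e^{-ia\omega}/\varphi\in N^+$ exactly when $e^{-iaz}(z+i)^{-k_2}/\varphi(z)$ is bounded and holomorphic on the upper half-plane.

If $k_2$ is an integer, $1/\varphi$ is a polynomial and $\rho=1$. Otherwise $1/\varphi$ has a pole at $i(k_1+k_2)$ and $\rho=0$. Thus the uniform law is a limit of laws for which the hazard is identified nowhere.

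### 5.2. Supersmooth noise

The log-normal law satisfies ($H_3$) with $p=1$, $c=\sigma^2=\operatorname{Var}(\log U)$ and $d=0$. So does its product with an independent uniform variable, with the same $c$. Since $J_1(z)=z-\operatorname{artanh}(1/z)$, the root $z_*=1.19967\ldots$ solves $z\tanh z=1$.

By Stirling's formula, products of nonzero powers of independent Gamma variables satisfy ($H_3$) with $p=0$. This gives the following values.

| Law of $U$ | $(p,c,d,m)$ | $\Omega_n$ | $\omega_n$ |
|---|---|---|---|
| Log-normal | $(1,\sigma^2,0,\cdot)$ | $\sqrt{\log n}/\sigma$ | $0.83355\ldots\times\Omega_n$ |
| Gamma, unit scale | $(0,\frac\pi2,1,0)$ | $\frac{\log n}\pi$ | $\sqrt{\frac{\tau\log n}{\pi x}}$ |
| Inverse Gamma, unit scale | $(0,\frac\pi2,-1,0)$ | $\frac{\log n}\pi$ | $\Omega_n$ |
| Weibull, $\bar F_U(u)=e^{-u^a}$ | $(0,\frac\pi{2a},\frac1a,-\frac{\log a}a)$ | $\frac{a\log n}\pi$ | $a(\frac\tau x)^{a/2}\sqrt{\frac{\log n}\pi}$ |
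| Log-logistic, $\bar F_U(u)=\frac1{1+u^a}$ | $(0,\frac\pi a,0,0)$ | $\frac{a\log n}{2\pi}$ | $\Omega_n\big(1+(\frac x\tau)^a\big)^{-1/2}$ |

For log-normal noise, $R_n(\tau)\sim R_{\lfloor n^s\rfloor}(\infty)$ with $s=z_*^{-2}=0.6948\ldots$, whatever $x$, $\tau$, $\sigma$ and $\beta$. For log-logistic noise, the same holds with $s=\mathbb P(xU<\tau)^{1/2}$. The Gamma and inverse Gamma laws have the same $|\varphi|$. Yet censoring halves the exponent of the rate for the first, and costs nothing asymptotically for the second.

## 6. Proofs

### 6.1. Preliminary remarks

The positive constants $C,c',\eta'$ may change from line to line. They depend neither on $n$ nor on the law in $\mathcal P$, and $n$ is always large enough. With $\|g\|_{1,2}^2=\|g\|_2^2+\|g'\|_2^2$, the Cauchy–Schwarz and Plancherel formulas give
$$\|\nu\|_1^2\le\pi\int(1+t^2)|\nu(t)|^2dt=\tfrac12\|\nu^*\|_{1,2}^2.\tag{9}$$

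*About Hardy spaces.* We use the canonical factorisation and three standard facts (Garnett, 2007, Chapter II; Dym and McKean, 1976, Chapter 2).

- (F1) A finite measure $\nu$ is carried by $[a,\infty)$ if and only if $e^{-ia\omega}\nu^*\in H^\infty$.
- (F2) If $g\in H^\infty$ is not zero, then $\int\log|g(\omega)|\,(1+\omega^2)^{-1}d\omega>-\infty$.
- (F3) $N^+$ is an algebra containing the polynomials, and $N^+\cap\mathbb L^\infty(\mathbb R)=H^\infty$.

*About the class.* On $\mathcal P$ we have $h\le M^2/\min I$ on $I$. By interpolation, the derivatives of $h$ up to order $\ell$ are uniformly bounded there. Since $f_X=h\bar F_X$, the functions $f$ and $F$ have bounded Hölder norms of orders $\beta$ and $\beta+1$ near $0$. They are also bounded on $\mathbb R$. For both types of kernel in Section 2.3, Taylor's formula therefore gives, for $t$ in a fixed neighbourhood of $0$,
$$|K_b\star f(t)-f(t)|\le Cb^\beta,\qquad|K_b\star F(t)-F(t)|\le Cb^{\beta+1}.\tag{10}$$
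Moreover, the estimator (5) satisfies
$$|\widehat h-h(x)|\le C\big(|\widehat f-f(0)|+|\widehat F-F(0)|\big).\tag{11}$$

For the lower bounds, we fix a smooth density $f_0$ of $T$ with $\inf_t(1+t^2)f_0(t)>0$. We choose it so that the corresponding hazard $h_0$ is a positive constant on $I$, and so that both constraints involving $M$ hold strictly. This is possible because $M>1$. Its distribution function is denoted by $F_0$.

The next two lemmas are proved in Section 6.6.

**Lemma 6.1.** *Assume ($H_1$) and $\mathcal I<\infty$. There is a real $\nu_0\in\mathbb L^1(\mathbb R)$ with $\int\nu_0=0$ such that $\nu_0^*\varphi$ is an outer function in $H^\infty$.*

**Lemma 6.2.** *Let $q$ be a real Schwartz function with $\int q=0$ and $[q]_\beta<L$, and let $b=b_n\to0$. Let $r_n$ be real functions with integral zero that tend to $0$ in the Schwartz space. Put $\nu_n=q(\cdot/b)-r_n$ and*
$$\Delta_n=nb^{2\beta}\int_{-\infty}^\theta(1+t^2)(\nu_n\star\mu)^2(t)\,dt.$$
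*If $\Delta_n$ is bounded, then $R_n(\tau)^2\ge(1-C\sqrt{\Delta_n}-o(1))\,q(0)^2(xb)^{2\beta}$. The case $\tau=\infty$ is allowed.*

### 6.2. Proof of Theorem 3.1

Two laws of $T$ give the same law of $Z$ if and only if their difference $\nu$ is such that $\nu\star\mu$ is carried by $[\theta,\infty)$. By (F1), this means
$$e^{-i\theta\omega}\nu^*\varphi\in H^\infty.\tag{12}$$
If $\mathcal I=\infty$, then (F2) and the boundedness of $\nu^*$ force $\nu^*\varphi=0$. By ($H_1$) and continuity, $\nu=0$.

Assume now that $\mathcal I<\infty$. If $e^{-ia\omega}/\varphi\in N^+$, we multiply (12) by this function and get $e^{-i(\theta+a)\omega}\nu^*\in N^+\cap\mathbb L^\infty=H^\infty$. Thus $\nu$ is carried by $[\theta+a,\infty)$, and $(0,\rho\tau)$ is identified.

Conversely, take $\nu_0$ from Lemma 6.1. If it is carried by $[a,\infty)$, then
$$e^{-ia\omega}/\varphi=e^{-ia\omega}\nu_0^*/(\nu_0^*\varphi)\in N^+.\tag{13}$$
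Since $\nu_0(\cdot-\theta)$ satisfies (12), the two implications show that $\log\rho=\inf\operatorname{supp}\nu_0$. In particular $\rho<\infty$. The normalised positive and negative parts of $\nu_0(\cdot-\theta)$ give the same law of $Z$. The corresponding laws of $X$ differ on $(0,y)$ for every $y>\rho\tau$. This proves assertions 1 and 2.

Let $x>\rho\tau$, that is, $\theta+\log\rho<0$. Convolve $\nu_0(\cdot-\theta)$ with a smooth density supported in a short interval $[0,s]$. We obtain a smooth, bounded, integrable $\nu$ with integral zero, which satisfies (12) and does not vanish identically on $(-\infty,0)$.

Put $V(t)=\int_{-\infty}^t\nu$ and $\lambda_0=f_0(0)/(1-F_0(0))>0$. The function $V'+\lambda_0V$ cannot vanish identically on $(-\infty,0)$, because $V$ is bounded and not identically zero there. Translations to the right preserve (12), so we may assume that $\nu(0)+\lambda_0V(0)\ne0$. With $w=(\nu^2+f_0^2)^{1/2}$, set
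$$f_\pm=(1-\epsilon\|w\|_1)f_0+\epsilon(w\pm\nu).$$
For small $\epsilon>0$ these densities define laws in $\mathcal P$, since $[h_\pm]_{\beta,I}=O(\epsilon)$. They give the same law of $Z$, while
$$x\big(h_+(x)-h_-(x)\big)=2\epsilon\,\frac{\nu(0)+\lambda_0V(0)}{1-F_0(0)}+O(\epsilon^2)\ne0.\qquad\square$$

### 6.3. Proof of Corollary 3.1

Since $U\le1$, the function $\varphi$ is bounded and holomorphic on the lower half-plane. It is continuous and has no zero on the closure. Its inner factor is therefore $e^{-iaz}$ for some $a\ge0$. Then $\mathbb E[U^y]\le e^{-ay}$ for $y>0$, and $\operatorname{ess\,sup}U=1$ gives $a=0$. So $\varphi$ is outer on the lower half-plane. Applying (F3) there to $(z-i)^{-\gamma}/\varphi(z)$ gives $|1/\varphi(z)|\le C(1+|z|)^\gamma$.

If $(0,\tau)$ is identified, $\nu_0$ is carried by $[0,\infty)$, and $1/\varphi\in N^+$ by (13). By (F3), its extension to the upper half-plane obeys the same bound. This extension is continuous up to $\mathbb R$, because its boundary values are continuous. By the theorems of Morera and Liouville, $1/\varphi$ is a polynomial of degree at most $\gamma$. The converse follows from (F3) and Theorem 3.1.

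If $\gamma<2$, the polynomial is $1/\mathbb E[U^s]=1+s/a'$ for some $a'>0$. This means that $U^{a'}$ is uniform. $\square$

### 6.4. Proof of Theorem 4.1

*Upper bound.* Choose $a>-\theta$ such that $e^{-ia\omega}/\varphi\in N^+$, and fix $b_0\in(0,\theta+a)$. Let $b\le b_0$. By ($H_2$) and (9), $k_b$ is integrable. The transform of $k_b(-\cdot)$ is
$$e^{i(a-b)\omega}\cdot\big(e^{ib\omega}K^*(b\omega)\big)\big(e^{-ia\omega}/\varphi(\omega)\big).$$
The product of the last two factors is bounded and lies in $N^+$. By (F3) and (F1), $k_b$ vanishes on $(b-a,\infty)\supset[\theta,\infty)$, and so does $k_b^\sharp$.

Since $\mathbb E[k_b(t+\log U)]=K_b(t)$, we have $\mathbb E\widehat f=K_b\star f(0)$ and $\mathbb E\widehat F=K_b\star F(0)$. The function $k_{b_0}^\sharp$ is bounded, and $k_b^\sharp-k_{b_0}^\sharp$ has transform $(k_b^*-k_{b_0}^*)/(i\omega)$. Hence
$$\|k_b\|_2^2+\|k_b^\sharp-k_{b_0}^\sharp\|_2^2\le Cb^{-2\gamma-1}.$$
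As $f\star\mu\le M$, both variances are at most $C/(nb^{2\gamma+1})$. We conclude with (10) and (11).

*Lower bound.* It suffices to bound $R_n(\infty)\le R_n(\tau)$ from below, and the argument is that of Fan (1991). Take a real $q$ with $q^*\in C_c^\infty(\{|\omega|>1\})$, $q(0)\ne0$ and $[q]_\beta<L$, and take $r_n=0$. By (9) and ($H_2$), $\Delta_n\le Cnb^{2\beta+2\gamma+1}$. Apply Lemma 6.2 with $b$ a small multiple of $n^{-1/(2\beta+2\gamma+1)}$. $\square$

### 6.5. Proof of Theorem 4.2

We use the construction (7), with $\delta=\varepsilon/5$, in two cases:
$$\begin{aligned}(-)&\qquad\Omega=(1-2\delta)\Omega_n,&B_-&=\{|\omega|\le(1-\varepsilon)\omega_n\},\\(+)&\qquad\Omega=(1+2\delta)\Omega_n,&B_+&=\{(1+\varepsilon)\omega_n\le|\omega|<\Omega\}.\end{aligned}$$
Put $b=1/\omega_n$, $S=\Omega^p$ and $G=-\mathcal H\Lambda_\Omega'$, so that $\Theta'=\alpha'-G$. Note that $\Omega^{c'}\le\omega_n\le\Omega_n$. A quantity is called *negligible* if it is $O(\Omega^{-N})$ for every $N$. The next three lemmas are proved in Section 6.6.

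**Lemma 6.3.** *Both $\Psi$ and $1/\Psi=\Pi^*$ are transforms of finite real measures on $[0,\infty)$. In total variation norm, $\|\Pi\|\le\Omega^Ce^{\Lambda((1+\delta)\Omega)}$ and $\|\Pi\star\mu\|\le\Omega^C$.*

**Lemma 6.4.** *In both cases $(\pm)$, the following assertions hold.*

1. *On $\mathbb R$, $|G|\le CS\log\Omega$ and $|G^{(k)}(\omega)|\le C_kS(1+|\omega|)^{-k}$ for $k\ge1$. If $p=0$, then $G(\omega)\ge(c/\pi)\log\Omega-C$ for $|\omega|\le\Omega^{1/2}$.*
2. *There is $c_1>0$ such that $\pm(\Theta'-\theta)\ge2c_1S$ on $B_\pm$.*
3. *Let $A$ be smooth with compact support in $B_\pm$, and suppose that $|A^{(k)}(\omega)|\le(1+|\omega|)^{j-k}$ for $0\le k\le N$. If $\pm(u-\theta)\le c_1$, then*
$$\Big|\int e^{i\Theta(\omega)-iu\omega}A(\omega)\,d\omega\Big|\le\frac{C_N}{(S+|u-\theta|)^N}\int_{B_\pm}(1+|\omega|)^{j-N}d\omega.$$

**Lemma 6.5.** *In case $(-)$, $\sup_{u\ge\theta-c_1}(1+u^2)|g(u)|$ is negligible.*

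*Step 1: the explicit estimator.* We work in case $(-)$, with $|t|\le c_1$. By (7), $(\Pi\star\mu)^*=e^{i\Theta}$ on the support of $g^*$. Parseval's formula gives, for every real $t'$,
$$\int g(u-t')\,(\Pi\star\mu\star f)(u)\,du=K_b\star f(t').$$
Integrating over $t'\le t$ gives the same identity at $t$ with $g^\sharp$ and $F$. The expectations of $k_t(W)$ and $\tilde k_t(W)$ are these two integrals restricted to $u<\theta$. By Lemmas 6.3 and 6.5, uniformly in $t$,
$$|\mathbb E[k_t(W)]-K_b\star f(t)|+|\mathbb E[\tilde k_t(W)]-K_b\star F(t)|\quad\text{is negligible.}\tag{14}$$
By (9) and Lemma 6.4(1), $\|g\|_1+\|g'\|_1\le\Omega^C$. Since $(1+\delta)(1-2\delta)<1$, Lemma 6.3 and (3) bound the total variations of the two functions:
$$\mathrm{TV}(k_t)+\mathrm{TV}(\tilde k_t)\le\Omega^C\|\Pi\|\le n^{1/2-\eta'}.\tag{15}$$
The variances of $\widehat f$ and $\widehat F$ are thus at most $n^{-2\eta'}$. By (10), (11) and (14), the risk of $\widehat h$ is $O(b^\beta)$.

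*Step 2: the sharp upper bound.* Let $D_n$ be the supremum of $|h_1(x)-h_2(x)|$ over the pairs in $\mathcal P$ such that
$$\sup_{y<\tau}|F_{Y,1}(y)-F_{Y,2}(y)|\le2n^{-1/2}\log n.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, $|\check h-h(x)|\le D_n/2$ outside an event of probability at most $2e^{-2\log^2n}$. On that event the error is bounded. It is therefore enough to prove that $\limsup(xb)^{-\beta}D_n\le2LA_\beta$.

Take such a pair for each $n$. For every admissible $K$, integration by parts, (14) and (15) show that
$$K_b\star(f_1-f_2)\text{ and }K_b\star(F_1-F_2)\text{ are uniformly negligible near }0.\tag{16}$$
The neighbourhood depends on $K$ but not on $n$. Using (10) with one fixed $K$, we get $|f_1-f_2|\le Cb^\beta$ and $|F_1-F_2|\le Cb^{\beta+1}$ on a fixed neighbourhood $\mathcal V$ of $0$. For $y=xe^t$,
$$(f_1-f_2)(t)=y(1-F_1(t))(h_1-h_2)(y)-yh_2(y)(F_1-F_2)(t).$$
Hence $q_n(v)=(xb)^{-\beta}(h_1-h_2)(x+xbv)$ is uniformly bounded on $|v|\le c'/b$, and its Hölder seminorm is at most $2L$.

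By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $q_n\to q$ locally in $C^\ell$ and $1-F_1(0)\to s\ge1/M$. The limit $q$ is bounded, $[q]_\beta\le2L$, and
$$b^{-\beta}(f_1-f_2)(bv)\to sx^{\beta+1}q(v).$$
Evaluate (16) at $bv_0$, for any fixed $v_0$, and divide by $b^\beta$. We obtain
$$\int K(v_0-v)\,b^{-\beta}(f_1-f_2)(bv)\,dv\to0.$$
Dominated convergence applies where $bv\in\mathcal V$. The remaining part tends to $0$, since $K$ is a Schwartz function and $|f_1-f_2|\le M$. So $K\star q=0$ for every admissible $K$ and every $\varepsilon$. This means that $q^*=0$ on $(-1,1)$, and $|q(0)|\le2LA_\beta$ follows.

*Step 3: a nearly extremal function.* There are real Schwartz functions $q$ with $q^*\in C_c^\infty(\{|\omega|>1\})$, $[q]_\beta<L$ and $q(0)$ arbitrarily close to $LA_\beta$. To see this, start from a nearly extremal function in the definition of $A_\beta$ and perform three operations.

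- Convolve it with a concentrated probability density whose transform is in $C_c^\infty$. The seminorm does not increase, and all derivatives become bounded.
- Dilate it slightly, so that its spectrum is at a positive distance from $[-1,1]$.
- Multiply it by $E_0(\epsilon v)$, where $E_0$ is real, $E_0^*\in C_c^\infty$ and $|E_0|\le E_0(0)=1$. By Leibniz's rule, the seminorm increases by $O(\epsilon^{\beta-\ell})$.

A final multiplication by a constant gives $q$. We choose $\varepsilon\in(0,1)$ such that $q^*$ is supported in $\{|\omega|\ge1+\varepsilon\}$.

*Step 4: the sharp lower bound.* We work in case $(+)$. Let $\zeta$ be smooth and even, equal to $1$ on $[-1-\delta,1+\delta]$, with support in $(-1-2\delta,1+2\delta)$. Write $q(\cdot/b)=\psi_1+\psi_2$ and define $w$ by
$$\psi_1^*(\omega)=bq^*(b\omega)\zeta(\omega/\Omega_n),\qquad w^*=e^{i\Theta}\psi_1^*.$$
The function $\psi_1^*$ is supported in $B_+$, where $|\omega|\ge\Omega^{c'}$. Apply Lemma 6.4(3) to constant multiples of $\omega^j\psi_1^*$. It shows that $\sup_{u\le\theta+c_1}(1+|u|)^k|w^{(j)}(u)|$ is negligible for all $j$ and $k$.

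Fix a smooth $\xi$ equal to $1$ on $(-\infty,\theta]$ and to $0$ on $[\theta+c_1,\infty)$. Fix also a smooth density $\varpi$ supported in $[\theta,\theta+1]$. Set
$$w_0=\xi w-\Big(\int\xi w\Big)\varpi,\qquad r_n^*=e^{-i\Theta}w_0^*.$$
Then $w-w_0$ vanishes on $(-\infty,\theta]$, and every Schwartz seminorm of $w_0$ is negligible. For $k\ge1$ we have $|\Theta^{(k)}(\omega)|\le C_k(\Omega+|\omega|)^{p+1}$. Hence every Schwartz seminorm of $r_n$ is negligible too. Also, $r_n$ is real and has integral zero.

For $\nu_n=q(\cdot/b)-r_n$, we have $\nu_n^*=\psi_2^*+e^{-i\Theta}(w-w_0)^*$. Therefore
$$\varphi\nu_n^*=\Psi\,(w-w_0)^*+\Big\{\varphi\psi_2^*+(\varphi e^{-i\Theta}-\Psi)(w-w_0)^*\Big\}.$$
By Lemma 6.3, the first term is the transform of a function carried by $[\theta,\infty)$. It does not contribute to $\Delta_n$.

By (7), the term in braces vanishes for $|\omega|\le(1+\delta)\Omega_n$. Elsewhere, $|\varphi|$ and $|\Psi|$ are at most $e^{-\Lambda((1+\delta)\Omega_n)}$, and their logarithmic derivatives are $O((\Omega+|\omega|)^{p+1})$. By (3), the $\|\cdot\|_{1,2}$ norm of this term is at most
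$$\Omega^Ce^{-\Lambda((1+\delta)\Omega_n)}\le n^{-1/2-\eta'}.$$
By (9), $\Delta_n\to0$. Lemma 6.2 and Step 3 now give $\liminf(xb)^{-\beta}R_n(\tau)\ge LA_\beta$.

*Step 5: the case $\tau=\infty$.* Take $b=1/\Omega_n$. For admissible $K$, use the translates of the functions (6). The errors in (14) are zero, and (15) follows from (3) and (9). Step 2 then applies unchanged. For the lower bound take $r_n=0$. On the support of $q^*(b\,\cdot)$ we have $|\varphi|+|\varphi'|\le n^{-1/2-\eta'}$, so again $\Delta_n\to0$. $\square$

### 6.6. Proofs of the technical lemmas

#### 6.6.1. Proof of Lemma 6.1

We build an outer function which, with its derivative, is small wherever $\varphi$ is small. The construction is in the spirit of Carleson (1952).

Let $v=|\varphi|$ and $\lambda=1+\Lambda$. The function $v$ is even, positive almost everywhere, and Lipschitz with constant $m_1=\mathbb E|\log U|$. For $\operatorname{Im}z>0$, put
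$$\Phi(z)=\frac i\pi\int\Big(\frac1{z-s+iv(s)}+\frac s{1+s^2}\Big)\lambda(s)\,ds.$$
The integral converges because $\mathcal I<\infty$, and $\Phi(-\bar z)=\overline{\Phi(z)}$. If $P_y$ denotes the Poisson kernel, then
$$\operatorname{Re}\Phi(\omega+iy)=\int P_{y+v(s)}(\omega-s)\lambda(s)\,ds.$$
By the semigroup property, this is the Poisson integral of a nonnegative function. So $e^{-\Phi}$ is bounded and outer.

Let $\omega$ be real with $v(\omega)>0$. Then $|\omega-s+iv(s)|$ is at least $|\omega-s|$, and also at least $v(\omega)/(1+m_1)$. Consequently
$$|\omega-s+iv(s)|^2\ge c'v(\omega)^2\,\frac{1+s^2}{1+\omega^2}.$$
Thus $\Phi$ is holomorphic near $\omega$, and $|\Phi'(\omega)|\le C(1+\omega^2)v(\omega)^{-2}$.

For $|s-\omega|\le v(\omega)/(2+2m_1)$, we have $v(s)/v(\omega)\in[\frac12,\frac32]$. This gives $\lambda(s)\ge\Lambda(\omega)$ and $P_{v(s)}(\omega-s)\ge c'/v(\omega)$. Hence $\operatorname{Re}\Phi(\omega)\ge c_0\Lambda(\omega)$ for some constant $c_0>0$.

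The function $Q(z)=iz(1-iz)^{-5}e^{-4\Phi(z)/c_0}$ is bounded and outer. On $\{v>0\}$ we have $|Q|\le v^4(1+\omega^2)^{-2}$ and $|Q'|\le Cv^2(1+\omega^2)^{-1}$. Since $|\varphi'|\le m_1$,
$$|Q/\varphi|\le v^3(1+\omega^2)^{-2},\qquad|(Q/\varphi)'|\le C(1+\omega^2)^{-1}.$$
Extended by $0$ on $\{v=0\}$, the function $Q/\varphi$ is therefore Lipschitz, with finite $\|\cdot\|_{1,2}$ norm. By (9), it is the transform of some $\nu_0\in\mathbb L^1$. The symmetry of $\Phi$ makes $\nu_0$ real, and $Q(0)=0$ gives $\int\nu_0=0$. $\square$

#### 6.6.2. Proof of Lemma 6.2

Let $s_0=1-F_0(0)$ and $f_\pm=f_0\pm s_0x^{\beta+1}b^\beta\nu_n$. Since $(1+t^2)|\nu_n(t)|\le C$, these are densities, and they satisfy the two constraints involving $M$. For $y=x(1+bv)\in I$ and $t=\log(1+bv)$,
$$\frac{(h_\pm-h_0)(y)}{(xb)^\beta}=\pm\frac{s_0\,\nu_n(t)}{(1+bv)(1-F_\pm(t))}+\frac{h_0\,(F_\pm-F_0)(t)}{(xb)^\beta(1-F_\pm(t))}.$$
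The second term and its derivatives in $v$ tend to $0$ uniformly. The first term tends to $\pm q(v)$ locally uniformly, with all derivatives. This convergence is uniform over $y\in I$, because $|t|/b\ge c'|v|$ and $q$ is a Schwartz function.

As $h_0$ is constant on $I$, we get $\limsup[h_\pm]_{\beta,I}\le[q]_\beta<L$. Both laws thus belong to $\mathcal P$, and
$$h_+(x)-h_-(x)=(2q(0)+o(1))(xb)^\beta.$$

We have $f_0\star\mu(t)\ge c'/(1+t^2)$. If $\tau<\infty$, the censoring probability under $f_0$ is positive. Its perturbation is a constant times $b^\beta\int_{-\infty}^\theta\nu_n\star\mu$, whose square is at most $C\Delta_n/n$. So the $\chi^2$ divergence of the law of $Z$ under $f_\pm$ from its law under $f_0$ is at most $C\Delta_n/n$.

By Pinsker's inequality, the two sample laws $\mathbb P_\pm$ are at total variation distance at most $C\sqrt{\Delta_n}$. For any estimator, the average of the two squared errors is at least $(h_+(x)-h_-(x))^2/4$. Integrating this against $\min(\mathbb P_+,\mathbb P_-)$ gives the result. $\square$

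#### 6.6.3. Proof of Lemma 6.3

The function $\Lambda^0$ is even, nonpositive and in $C_c^\infty$. So $\Lambda^0+i\mathcal H\Lambda^0$ is the boundary value of a holomorphic function on the upper half-plane with bounded real part. Hence $\Psi$ and $1/\Psi$ belong to $H^\infty$.

We have $|e^z-1|\le|z|$ for $\operatorname{Re}z\le0$, and $\mathcal H$ is an isometry of $\mathbb L^2$. It follows that
$$\big\|e^{-\Lambda_\Omega(\infty)}/\Psi-1\big\|_{1,2}\le2\|\Lambda^0\|_{1,2}\le\Omega^C.$$
Likewise $e^{\Lambda_\Omega(\infty)}\Psi-1$ has finite norm. Now (9), (F1) and $\Lambda_\Omega(\infty)\le\Lambda((1+\delta)\Omega)$ give the claims on $\Psi$ and $\Pi$. The measures are real because $\Psi(-\omega)=\overline{\Psi(\omega)}$.

Finally, $|\varphi/\Psi|\le1$ on $\mathbb R$, and $|\varphi/\Psi|\le e^{-c'|\omega|^{p+1}}$ for $|\omega|\ge3\Omega$. The logarithmic derivative of this ratio is $O((\Omega+|\omega|)^{p+1})$. Hence $\|\varphi/\Psi\|_{1,2}\le\Omega^C$, and (9) applies. $\square$

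#### 6.6.4. Proof of Lemma 6.4

*Bounds on $G$.* The function $\lambda=\Lambda'\chi(\cdot/\Omega)$ is supported in $[-2\Omega,2\Omega]$, and $|\lambda^{(k)}(s)|\le C_kS(1+|s|)^{-k}$ for $k\ge0$. Put $r=1+|\omega|$. With a smooth cut-off at scale $r$, split $\lambda$ into a part $\lambda_1$ supported in $|s-\omega|\le r/4$ and a part supported in $|s-\omega|\ge r/8$.

The first part contributes to $|G^{(k)}(\omega)|$ at most $Cr\|\lambda_1^{(k+1)}\|_\infty\le CSr^{-k}$. For the second we differentiate the kernel, and get at most
$$CS\int_{|s-\omega|\ge r/8,\ |s|\le2\Omega}|s-\omega|^{-k-1}ds.$$
This proves the upper bounds in assertion 1.

*Approximation of $G$.* We may assume that $\eta<1$, and that $\eta<p$ if $p>0$. Since $\Theta'$ and $G$ are even, we take $0<\omega<\Omega$. Let
$$G_0(\omega)=\frac{2c}\pi\,\mathrm{p.v.}\int_0^\infty\frac{s^{p+1}\chi(s/\Omega)}{s^2-\omega^2}\,ds.$$
Because $0\le\chi\le1$,
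$$\frac{2c}\pi\,\omega^pJ_p\Big(\frac\Omega\omega\Big)\le G_0(\omega)\le\frac{2c}\pi\,\omega^pJ_p\Big(\frac{(1+\delta)\Omega}\omega\Big).\tag{17}$$
The difference $G_0-G$ is the Hilbert transform of $(\Lambda'(s)-c\operatorname{sgn}(s)|s|^p)\chi(s/\Omega)$. This function is $O((1+|s|)^{p-\eta})$, and its derivative is $O(|s|^{p-\eta-1})$ for $|s|\ge1$. If $p>0$, it is also Hölder continuous on bounded sets. The same splitting gives
$$|G-G_0|\le C\Omega^{p-\eta}\log\Omega\quad(p>0),\qquad|G-G_0|(\omega)\le C\omega^{-\eta}\quad(p=0,\ \omega\ge2).\tag{18}$$
For $p=0$ we have $J_0(z)=\frac12\log(z^2-1)$ and $|G'|\le C$. The last claim of assertion 1 follows.

*Assertion 2 for $p>0$.* By (18), $\Theta'(\omega)-\theta=d\omega^p-G_0(\omega)+o(S)$ uniformly.

On $B_-$, the ratio $z=\Omega/\omega$ is at least $z_*(1-2\delta)/(1-\varepsilon)>z_*$. On this range, the function $z^{-p}((2c/\pi)J_p(z)-d)$ is continuous and positive, with limit $2c/(\pi p)$ at infinity. By (17), $G_0(\omega)-d\omega^p\ge c'S$.

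On $B_+$ we have $\omega\ge c'\Omega$ and
$$\frac{(1+\delta)\Omega}\omega\le z_*\frac{(1+\delta)(1+2\delta)}{1+\varepsilon}<z_*.$$
So (17) gives $d\omega^p-G_0(\omega)\ge c'S$.

*Assertion 2 for $p=0$.* Put $\mathcal D_\Omega(\omega)=d\log\omega+m-\theta-(2c/\pi)J_0(\Omega/\omega)$. For $2\le\omega<\Omega$, (17) and (18) give
$$\mathcal D_{(1+\delta)\Omega}(\omega)-C\omega^{-\eta}\le\Theta'(\omega)-\theta\le\mathcal D_\Omega(\omega)+C\omega^{-\eta}.$$
If $d<0$, then $B_+$ is empty, and $\mathcal D_\Omega(\omega)\le C-\min(|d|,2c/\pi)\log\Omega$ for $\omega\ge2$ in $B_-$.

If $d\ge0$, then (4) gives $\mathcal D_{\Omega_n}(\omega_n)\to0$. Since $zJ_0'(z)\ge1$, we obtain
$$\mathcal D_\Omega(\omega)\le o(1)-\frac{2c}\pi\log\frac{(1-2\delta)\omega_n}\omega\quad\text{on }B_-,$$
$$\mathcal D_{(1+\delta)\Omega}(\omega)\ge o(1)+\frac{2c}\pi\log\frac\omega{(1+\delta)(1+2\delta)\omega_n}\quad\text{on }B_+.$$
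Both logarithms exceed a positive constant. The error $C\omega^{-\eta}$ is $o(1)$ for $\omega\ge\sqrt{\omega_n}$, and for smaller $\omega$ the first logarithm tends to infinity. For every $d$, the range $\omega\le2$ is covered by $\Theta'(2)\to-\infty$ and $|\Theta''|\le C$.

*Assertion 3.* By assertion 2, $|\Theta'-u|\ge c'(S+|u-\theta|)$ on $B_\pm$. By assertion 1 and ($H_3$), $|\Theta^{(k+1)}|\le C_kS(1+|\omega|)^{-k}$ there for $k\ge1$. Hence the $k$th derivative of $1/(\Theta'-u)$ is bounded by $C_k(S+|u-\theta|)^{-1}(1+|\omega|)^{-k}$. Integrating by parts $N$ times gives the claim. $\square$

#### 6.6.5. Proof of Lemma 6.5

Let $u\ge\theta-c_1$. The $k$th derivative of $K^*(b\omega)$ is $O((1+|\omega|)^{-k})$. If $p>0$, Lemma 6.4(3) with $j=0$ gives $|g(u)|\le C_N(\Omega^p+|u-\theta|)^{-N}$ for $N\ge2$, which suffices.

If $p=0$, the low frequencies need a separate argument. Let $R=\Omega^s$, where $s>0$ is fixed so small that $R^3\le\omega_n^{1/3}$ and $3s\kappa\le c/(2\pi)$. For $N\ge2$, put
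$$E(z)=1-(1-e^{-z^2/R^2})^N,\qquad B(z)=\Psi(-z)/\varphi(-z).$$
The function $B$ is holomorphic on the lower half-plane and continuous on its closure. On $\mathbb R$ it equals $e^{\Lambda-\Lambda_\Omega}e^{i\Theta}$. Hence $2\pi g(u)=\int e^{-iu\omega}B(\omega)K^*(b\omega)\,d\omega$. We split
$$K^*(b\omega)=K^*(b\omega)(1-E)-(1-K^*(b\omega))E+E.$$

For $k\le N$, the $k$th derivative of the first term is at most $C_NR^{-N}(1+|\omega|)^{N-k}$. By Lemma 6.4(3), this term contributes at most $C_NR^{-N}\Omega(1+u^2)^{-1}$.

The second term is supported in $|\omega|\ge c'\omega_n\ge R^3$. There, $E$ and its first two derivatives are $O(e^{-R|\omega|/2})$, while $B$ and its first two derivatives are at most $\Omega^Ce^{C|\omega|}$. After two integrations by parts, its contribution is $O(e^{-R})(1+u^2)^{-1}$.

For the third term we move the contour. Let $V(\omega,y)=-\log|\Psi(\omega+iy)|$, which is the Poisson integral of $\Lambda_\Omega$. Then $\partial_yV(\omega,0)=G(\omega)$, and $|\partial_y^2V|=|\partial_\omega^2V|\le\|\Lambda_\Omega''\|_\infty\le C$. With (2), this gives, for $0\le y\le D$,
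$$|B(\omega-iy)|\le C_D(1+|\omega|)^{\kappa D}\exp\big(\Lambda(\omega)-\Lambda_\Omega(\omega)-yG(\omega)\big).$$
Since $|E(\omega-iy)|\le Ce^{-\omega^2/R^2}$, we may integrate along $\operatorname{Im}z=-D$, where $|e^{-iuz}|=e^{-Du}$.

For $|\omega|\le R^3$, Lemma 6.4(1) and the choice of $s$ give $|B(\omega-iD)|\le C_D\Omega^{-cD/(2\pi)}$. For $|\omega|>R^3$ we have $|E|\le Ce^{-R|\omega|}$, and this range contributes $O(e^{-R})e^{-Du}$. The third term is therefore at most $Ce^{-Du}R^3\Omega^{-cD/(2\pi)}$. As $N$ and $D$ are arbitrary, the lemma follows. $\square$
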